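\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\One}{\mathbbm{1}}
\DeclareMathOperator{\Tdim}{Tdim}
\DeclareMathOperator{\alt}{alt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\title{Polynomial closure bounds for the threshold dimension of algebraic classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the threshold dimension of aggregates of algebraic hypothesis classes, whose members are the supports of functions from a $d$-dimensional vector space. For an arbitrary rule applied to $k$ such classes over fields of the same characteristic, we prove an upper bound of $O_k(d^{k(k+1)/2})$. This is an exponential (in $d$) improvement on what follows from the general bound $2^{O(dk\log k)}$ of Ghazi et al. Over infinite fields we determine the exponent of $d$ up to a square for every rule, and exactly for monotone rules. We also show that no polynomial bound holds when the characteristics differ, even for the intersection of two classes. Finally, for classes of threshold dimension one we obtain the tight bound $2^{\Theta(k)}$. Whether the factor $\log k$ is needed for unrestricted classes remains open.
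\end{abstract}

\section{Introduction}
Fix a domain $X$, classes $\cH_1,\ldots,\cH_k\subseteq\{0,1\}^X$, and a rule $G:\{0,1\}^k\to\{0,1\}$. The {\it aggregate} $G(\cH_1,\ldots,\cH_k)$ consists of the functions $x\mapsto G(h_1(x),\ldots,h_k(x))$ with $h_c\in\cH_c$ for every $c$. We ask how long a linear order such an aggregate can express, that is, how large its {\it threshold dimension} (Definition~\ref{def:tdim}) can be.

Suppose each $\cH_c$ has threshold dimension at most $d$. Alon et al.~\cite{ABMS} showed that the answer can be $2^{\Omega(d)}$ already for $k=2$. Ghazi et al.~\cite{GGKM} placed the worst case between $2^{\Omega(dk)}$ and $2^{O(dk\log k)}$, and asked for this gap to be closed. Their upper bound is a multicolor Ramsey number, and a recent preprint \cite{Ramsey} shows that the factor $\log k$ cannot be removed from that number. An improvement therefore needs a different argument.

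We give one for {\it algebraic} classes (Definition~\ref{def:alg}). Up to complementation these include the classes cut out by a polynomial equation of bounded degree, which are standard examples of infinite classes with finite Littlestone and threshold dimensions \cite{ABMS}. A $d$-algebraic class has threshold dimension at most $d$, and this can be attained, so the bound of \cite{GGKM} is exponential in $d$ for these classes. Our results are as follows.
\begin{enumerate}
\item When $\cH_1,\ldots,\cH_k$ are $d$-algebraic over fields of the same characteristic, every aggregate has threshold dimension less than $2^{k^2+1}d^{k(k+1)/2}$ (Proposition~\ref{prop:ub}). The bound does not depend on the fields. It is polynomial in $d$ for fixed $k$, and it is $2^{O(dk)}$ whenever $d\ge k\log k$.
\item We associate with each rule $G$ a number $m(G)\le k$ and show that, over an infinite field, the worst case for $G$ lies between $\Omega_G(d^{m(G)})$ and $O_G(d^{m(G)^2})$ (Propositions~\ref{prop:rule-ub} and~\ref{prop:rule-lb}). For monotone $G$ it is $\Theta_G(d^{m(G)})$.
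\item The assumption on the characteristic cannot be dropped. For any two infinite fields of different characteristics, the intersection of two $d$-algebraic classes, one over each field, can have threshold dimension $d^{\Omega(\sqrt{\log d/\log\log d})}$ (Proposition~\ref{prop:mixed}).
\item When each $\cH_c$ has threshold dimension at most one, every aggregate has threshold dimension at most $5^k$ (Proposition~\ref{prop:one}), and $2^k-1$ is attainable (Observation~\ref{obs:one}).
\end{enumerate}
These results fall short of a full answer to the question of \cite{GGKM}. They allow arbitrary rules but restrict the classes, and for unrestricted classes with $d\ge2$ we do not improve the bound $2^{O(dk\log k)}$.

\section{Closure bounds for algebraic classes}
\subsection{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, and $x_{1:t}$ for the first $t$ symbols of a string $x$. We identify a vector in $\{0,1\}^k$ with its set of ones, so that $G$ is a function on subsets of $[k]$.

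\begin{defn}[Threshold dimension]\label{def:tdim}
For $\cH\subseteq\{0,1\}^X$, the {\normalfont threshold dimension} $\Tdim(\cH)$ is the supremum of those $N$ for which some $h_1,\ldots,h_N\in\cH$ and $x_1,\ldots,x_N\in X$ satisfy $h_p(x_q)=\One[p\ge q]$ for all $p,q\in[N]$.
\end{defn}
If instead $h_p(x_q)=\One[p>q]$ for all $p,q\in[N]$, then discarding $h_1$ and $x_N$ shows that $\Tdim(\cH)\ge N-1$.

\begin{defn}[Algebraic class]\label{def:alg}
A class $\cH\subseteq\{0,1\}^X$ is {\normalfont $d$-algebraic} over a field $\F$ if there is a linear space $V\subseteq\F^X$ of dimension at most $d$ such that every $h\in\cH$ has the form $h(x)=\One[v(x)\ne0]$ for some $v\in V$.
\end{defn}
For finite $X$, the least such $d$ is known as the nondeterministic rank \cite{deWolf} or support rank \cite{GHIS} of the matrix of $\cH$. For example, the complements of hypersurfaces of degree at most $r$ in $\F^n$ form a $\binom{n+r}{r}$-algebraic class. Finitely many fields of the same characteristic embed in a common field, so in the upper bounds we may work over a single field.

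We use two facts from linear algebra. First, an $n\times n$ triangular matrix with nonzero diagonal has rank $n$. In particular, a $d$-algebraic class has threshold dimension at most $d$. Second, the entrywise product of matrices of ranks $r_1$ and $r_2$ has rank at most $r_1r_2$.

\subsection{Polynomial bounds}
The two facts above give the bound $d^k$ when $G$ is the AND function, by the classical argument used for skew set-pair inequalities \cite{Lovasz,Frankl}. Over a field with $q$ elements they handle every rule, since $\One[v\ne0]=v^{q-1}$ is then a polynomial, but the resulting exponent $k(q-1)$ grows with the field. Over a general field the condition $v=0$ need not be the support of any matrix of small rank: the matrix $(i-j)_{i,j\in[n]}$ has rank at most two over $\mathbb{Q}$, while every matrix with the complementary support has rank $n$. Proposition~\ref{prop:ub} shows that a polynomial bound holds nonetheless.

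\begin{proposition}\label{prop:ub}
Let $\F$ be a field, let $d\ge1$, and let $\cH_1,\ldots,\cH_k\subseteq\{0,1\}^X$ be $d$-algebraic over $\F$. Then for every $G:\{0,1\}^k\to\{0,1\}$,
$$
\Tdim(G(\cH_1,\ldots,\cH_k))<2^{k^2+1}d^{k(k+1)/2}.
$$
\end{proposition}

The idea is that, at an entry where as many components as possible are nonzero, the remaining components vanish automatically and need not be tested. This is the ``mind change'' device from the study of parallel oracle queries (see, e.g., \cite{Beigel}). We use it to find an interval in which the maximum has dropped, and then iterate. It will be convenient to allow other ways of measuring the set of nonzero components.

\begin{defn}[Level function]
A {\normalfont level function} for $G$ is a map $\ell:2^{[k]}\to\{0,\ldots,a\}$ such that $\ell(\emptyset)=0$, $\ell(S)\le\ell(T)$ whenever $S\subseteq T$, and $G(S)$ depends only on $\ell(S)$. We write $\cS_j$ for the family of inclusion-minimal sets $S$ with $\ell(S)\ge j$.
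\end{defn}

\begin{lemma}\label{lem:levels}
Let $\cH_1,\ldots,\cH_k$ be $d$-algebraic over $\F$, and let $\ell:2^{[k]}\to\{0,\ldots,a\}$ be a level function for $G$. Put $R_j:=\sum_{S\in\cS_j}d^{|S|}$. Then
$$
\Tdim(G(\cH_1,\ldots,\cH_k))<2\prod_{j=1}^a(1+R_j).
$$
\end{lemma}
\begin{proof}
Suppose that the aggregate has threshold dimension at least $N$. Then there are matrices $M_1,\ldots,M_k\in\F^{N\times N}$, each of rank at most $d$, such that the sets $S(p,q):=\{c\in[k]:M_c(p,q)\ne0\}$ satisfy
\begin{equation}\label{eq:ladder}
G(S(p,q))=\One[p\ge q]\qquad\forall p,q\in[N].
\end{equation}
Let $n_j:=2\prod_{i=1}^j(1+R_i)$. We prove the following claim by induction on $j$: if $I\subseteq[N]$ is an interval and $\ell(S(p,q))\le j$ for all $p,q\in I$, then $|I|<n_j$. The case $j=a$, $I=[N]$ is the lemma.

For $j=0$, the left side of (\ref{eq:ladder}) is constant on $I\times I$, so $|I|\le1$.

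Now let $j\ge1$, and suppose that $|I|\ge n_j=(1+R_j)n_{j-1}$. Choose $1+R_j$ disjoint subintervals of $I$, each of size $n_{j-1}$. By the inductive hypothesis, each of them contains indices $p,q$ with $\ell(S(p,q))=j$, and this set $S(p,q)$ contains a member of $\cS_j$. By the pigeonhole principle, a single $S\in\cS_j$ occurs in this way for $r>d^{|S|}$ of the subintervals. List these subintervals from left to right, and let $(p_1,q_1),\ldots,(p_r,q_r)$ be the pairs chosen in them.

Consider the matrix
$$
M(p,q):=\prod_{c\in S}M_c(p,q),
$$
which has rank at most $d^{|S|}$. We have $M(p_u,q_u)\ne0$ for all $u\in[r]$. Let $g$ be the value that $G$ takes on sets of level $j$. If $p,q\in I$ and $M(p,q)\ne0$, then $S(p,q)\supseteq S$, so $\ell(S(p,q))\ge j$. Our assumption on $I$ forces equality, and (\ref{eq:ladder}) then gives $\One[p\ge q]=g$.

For $u<v$ we have $p_u<q_v$ and $p_v>q_u$. Hence $M(p_u,q_v)=0$ for all $u<v$ if $g=1$, and $M(p_v,q_u)=0$ for all $u<v$ if $g=0$. In either case $(M(p_u,q_v))_{u,v\in[r]}$ is triangular with nonzero diagonal. Its rank is $r>d^{|S|}$, a contradiction.
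\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ub}]
The size of $S$ need not determine $G(S)$, so Lemma~\ref{lem:levels} does not apply verbatim to $\ell(S)=|S|$. Its proof does. The requirement that $G$ depend only on the level was used in two places. In the base case, $|S(p,q)|=0$ forces $S(p,q)=\emptyset$, so $G(S(p,q))$ is still constant. In the inductive step, $|S|=j$, and the conditions $S(p,q)\supseteq S$ and $|S(p,q)|\le j$ force $S(p,q)=S$. We may therefore take $g=G(S)$.

With this choice of $\ell$ we have $R_j=\binom kj d^j$, so $1+R_j\le2^kd^j$. The threshold dimension is thus less than $2\prod_{j=1}^k2^kd^j=2^{k^2+1}d^{k(k+1)/2}$.
\end{proof}

\subsection{The exponent of a given rule}
We next estimate the exponent of $d$ for each rule separately. The first parameter below goes back to Markov \cite{Markov}.

\begin{defn}[Alternating chains]
A chain $\emptyset=S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_j\subseteq[k]$ has {\normalfont length} $j$ and {\normalfont top} $S_j$. It is {\normalfont alternating} if $G(S_i)\ne G(S_{i-1})$ for all $i\in[j]$. An alternating chain is {\normalfont tight} if also
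$$
G(S_i\setminus\{c\})\ne G(S_i)\qquad\forall i\in[j],\ c\in S_i\setminus S_{i-1}.
$$
Let $\alt(G)$ be the largest length of an alternating chain, and let $m(G)$ be the largest size of the top of a tight chain.
\end{defn}
If $G$ is monotone and not constant, then $\alt(G)=1$ and $m(G)$ is the size of the largest minterm of $G$. For the parity rule, $\alt(G)=m(G)=k$.

\begin{proposition}\label{prop:rule-ub}
Every rule satisfies $\alt(G)\le m(G)$. If $\cH_1,\ldots,\cH_k$ are $d$-algebraic over $\F$, then
$$
\Tdim(G(\cH_1,\ldots,\cH_k))<2\cdot\min\left\{(kd+1)^{m(G)},\,(d+1)^k\right\}^{\alt(G)}.
$$
\end{proposition}
\begin{proof}
Let $\ell(S)$ be the largest length of an alternating chain whose top is contained in $S$. This function is monotone and takes values in $\{0,\ldots,\alt(G)\}$. Moreover $G(S)\equiv G(\emptyset)+\ell(S)\pmod2$, since otherwise $S$ could be appended to a longest such chain. So $\ell$ is a level function for $G$.

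We show by induction on $j$ that every $S\in\cS_j$ is the top of a tight chain of length $j$. For $j=0$ we have $S=\emptyset$. For $j\ge1$, take an alternating chain $S_0\subsetneq\cdots\subsetneq S_j\subseteq S$. By the minimality of $S$ we have $S_j=S$. Choose $S'\subseteq S_{j-1}$ with $S'\in\cS_{j-1}$. By induction $S'$ is the top of a tight chain of length $j-1$, so $G(S')\ne G(S)$. For $c\in S\setminus S'$, monotonicity gives $\ell(S\setminus\{c\})\ge j-1$, and the minimality of $S$ gives $\ell(S\setminus\{c\})<j$. Hence $G(S\setminus\{c\})=G(S')\ne G(S)$, and appending $S$ yields the required tight chain.

Taking $j=\alt(G)$ shows that $\alt(G)\le m(G)$. It also follows that, for $j\ge1$, the members of $\cS_j$ are nonempty sets of size at most $m(G)$. Thus
$$
1+R_j\le\sum_{s=0}^{m(G)}\binom ks d^s\le\min\left\{(kd+1)^{m(G)},\,(d+1)^k\right\},
$$
and Lemma~\ref{lem:levels} completes the proof.
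\end{proof}

In particular, rules of bounded alternation satisfy the bound $(d+1)^{O(k)}$ for all $k$ and $d$. The next proposition shows that the exponent $m(G)\alt(G)$ is tight up to the factor $\alt(G)$.

\begin{proposition}\label{prop:rule-lb}
Let $\F$ be an infinite field, let $d\ge6$, and let $G$ be a rule that is not constant. There are classes $\cH_1,\ldots,\cH_k$ on a finite domain, each $d$-algebraic over $\F$, such that
$$
\Tdim(G(\cH_1,\ldots,\cH_k))\ge\left(\lfloor d/2\rfloor-2\right)^{m(G)}-1.
$$
\end{proposition}
\begin{proof}
Put $b:=\lfloor d/2\rfloor-2$ and $m:=m(G)$. Fix a tight chain $S_0\subsetneq\cdots\subsetneq S_j$ with $|S_j|=m$, and let $T_i:=S_i\setminus S_{i-1}$. Renumber the coordinates so that $S_j=[m]$ and $T_j,T_{j-1},\ldots,T_1$ are consecutive intervals, in this order.

Let $X:=[b]^m$, ordered lexicographically. For $x,y\in X$, let $\delta(x,y)$ be the first position at which $x$ and $y$ differ, with $\delta(x,x):=m+1$. For $c\in T_i$ and $x\in X$, define
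$$
h_{x,c}(y):=\begin{cases}
0&\text{if }\delta(x,y)>\max T_i,\\
0&\text{if }\delta(x,y)=c\text{ and }\One[x>y]\ne G(S_i),\\
1&\text{otherwise.}
\end{cases}
$$
For $c>m$, let $h_{x,c}$ be identically zero. Set $\cH_c:=\{h_{x,c}:x\in X\}$.

We first compute the aggregate. Suppose that $\delta(x,y)=c\in T_i$. Then $\{c':h_{x,c'}(y)=1\}$ equals $S_i$ if $\One[x>y]=G(S_i)$, and equals $S_i\setminus\{c\}$ otherwise. Since the chain is tight, $G$ takes the value $\One[x>y]$ in both cases. When $x=y$, it takes the fixed value $G(\emptyset)$. So the aggregate has threshold dimension at least $b^m-1$.

It remains to check that $\cH_c$ is $d$-algebraic for $c\in T_i$. Since $\F$ is infinite, we can greedily assign distinct elements $\varphi(z)\in\F$ to the strings $z$ over $[b]$ of length at most $m$, so that no two of these elements differ by $1$. The matrix
$$
\Delta_t(x,y):=\varphi(x_{1:t})-\varphi(y_{1:t})
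$$
has rank at most two, never takes the value $-1$, and vanishes exactly when $\delta(x,y)>t$. Let $Z(x,y):=0$ if $x_c\ne y_c$ and $\One[x_c>y_c]\ne G(S_i)$, and $Z(x,y):=1$ otherwise. This matrix has at most $b$ distinct rows, so its rank is at most $b$. The sum $\Delta_{c-1}+Z$ vanishes exactly when both of its terms do, which is the second case in the definition of $h_{x,c}$. Therefore
$$
h_{x,c}(y)=\One\left[\Delta_{\max T_i}(x,y)\cdot\big(\Delta_{c-1}(x,y)+Z(x,y)\big)\ne0\right],
$$
and the matrix inside the brackets has rank at most $2(b+2)\le d$.
\end{proof}

\subsection{Equal vs.~distinct characteristics}
Lemma~\ref{lem:levels} multiplies matrices that come from different classes, and so it needs a common field. We now show that the polynomial bound itself needs one.

\begin{proposition}\label{prop:mixed}
Let $\F_1,\F_2$ be infinite fields of distinct characteristics. For every sufficiently large $d$ there are classes $\cH_1,\cH_2$ on a finite domain such that:
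\begin{enumerate}
\item $\cH_c$ is $d$-algebraic over $\F_c$ for $c=1,2$.
\item $\Tdim(\{h_1\wedge h_2:h_1\in\cH_1,\ h_2\in\cH_2\})\ge d^{\Omega(\sqrt{\log d/\log\log d})}$.
\end{enumerate}
The implied constant depends only on the two characteristics.
\end{proposition}

The proof uses the following lemma. It is the construction of Frankl and Wilson \cite{FW}, in the two-field form that underlies the work of Alon \cite{Alon} and Grolmusz \cite{Grolmusz}. We include a proof for completeness.

\begin{lemma}\label{lem:fw}
Let $\F_1,\F_2$ have distinct characteristics. For $w\ge2$, let $\Sigma$ be the family of $w$-element subsets of $[w^2]$. There are matrices $A_c\in\F_c^{\Sigma\times\Sigma}$, for $c=1,2$, of rank $w^{O(\sqrt w)}$ and with nonzero diagonal entries, such that $A_1(u,v)=0$ or $A_2(u,v)=0$ whenever $u\ne v$.
\end{lemma}
\begin{proof}
Put $t(u,v):=w-|u\cap v|$, which is zero if $u=v$ and lies in $[w]$ otherwise. If $P$ is an integer-valued polynomial of degree $e$, then $P(t(u,v))$ is an integer combination of the matrices
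$$
\binom{|u\cap v|}{i}=\sum_{z\subseteq[w^2],\,|z|=i}\One[z\subseteq u]\,\One[z\subseteq v],\qquad 0\le i\le e.
$$
So it has rank at most $\sum_{i\le e}\binom{w^2}{i}\le(w^2+1)^e$ over every field.

We may assume that $\F_1$ has characteristic $p>0$. Let $q$ be a power of $p$ with $\sqrt w<q\le p\sqrt w$, and set $A_1(u,v):=\binom{t(u,v)-1}{q-1}$. On the diagonal this equals $(-1)^{q-1}$. Off the diagonal, Lucas' theorem shows that it is nonzero in $\F_1$ only if $q$ divides $t(u,v)$.

If $\F_2$ has characteristic $p'>0$, define $A_2$ in the same way from a power $q'$ of $p'$. Since $q$ and $q'$ are coprime and $qq'>w$, no element of $[w]$ is divisible by both. If $\F_2$ has characteristic zero, set $A_2(u,v):=\prod_{1\le i\le w/q}(t(u,v)-iq)$. This is nonzero on the diagonal, and it vanishes at every off-diagonal entry where $q$ divides $t(u,v)$. All the polynomials used have degree $O(\sqrt w)$, which gives the bound on the ranks.
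\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
Take $\Sigma,A_1,A_2$ from Lemma~\ref{lem:fw}, and note that $w^w\le|\Sigma|\le w^{2w}$. Order $\Sigma$ arbitrarily, let $J:=\lceil\sqrt w\rceil$, and order $X:=\Sigma^J$ lexicographically. For $c\in\{1,2\}$ and $j\in[J]$, define
$$
B_{c,j}(x,y):=\One[x_j>y_j]\prod_{i<j}A_c(x_i,y_i)\in\F_c.
$$
Because $\F_c$ is infinite, $\F_c^J$ is not a finite union of proper subspaces. So there is a linear combination $M_c$ of $B_{c,1},\ldots,B_{c,J}$ that is nonzero at $(x,y)$ exactly when some $B_{c,j}(x,y)$ is nonzero. Let $h_{x,c}(y):=\One[M_c(x,y)\ne0]$ and $\cH_c:=\{h_{x,c}:x\in X\}$.

We claim that $h_{x,1}(y)\wedge h_{x,2}(y)=\One[x>y]$. If $x=y$, then every $B_{c,j}(x,y)$ vanishes. Otherwise, let $i$ be the first position at which $x$ and $y$ differ. If $x_i>y_i$, then $B_{c,i}(x,y)\ne0$ for both values of $c$, as the diagonal of $A_c$ is nonzero. If $x_i<y_i$, choose $c$ with $A_c(x_i,y_i)=0$. Then $B_{c,j}(x,y)$ vanishes for $j\le i$ because of its first factor, and for $j>i$ because of the factor $A_c(x_i,y_i)$. This proves the claim, so the intersection class has threshold dimension at least $|\Sigma|^J-1\ge w^{w^{3/2}}-1$.

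The rank of $M_c$ is at most $J\cdot|\Sigma|\cdot w^{O(J\sqrt w)}\le w^{Cw}$, where $C$ depends only on the characteristics. Given $d$, take the largest $w$ with $w^{Cw}\le d$. Then $w\log w=\Theta(\log d)$, and hence $w^{w^{3/2}}-1=d^{\Omega(\sqrt w)}$ with $w=\Theta(\log d/\log\log d)$.
\end{proof}

\section{Closure bounds for classes of threshold dimension one}
Proposition~\ref{prop:ub} improves on \cite{GGKM} when $d$ is large compared with $k$. At the opposite extreme $d=1$, the factor $\log k$ can be removed with no further assumption on the classes. The proof passes to a set of indices on which every component is symmetric, using the random splitting familiar from set-pair inequalities.

\begin{proposition}\label{prop:one}
If $\Tdim(\cH_c)\le1$ for all $c\in[k]$, then $\Tdim(G(\cH_1,\ldots,\cH_k))\le5^k$ for every $G:\{0,1\}^k\to\{0,1\}$.
\end{proposition}
\begin{proof}
A class has threshold dimension at most one if and only if its distinct members have disjoint supports. Indeed, two hypotheses that both equal $1$ at one point and disagree at another form exactly the pattern in Definition~\ref{def:tdim} with $N=2$.

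Suppose that $G(h_{p,1}(x_q),\ldots,h_{p,k}(x_q))=\One[p\ge q]$ for all $p,q\in[N]$, where $h_{p,c}\in\cH_c$. Let $a_c(p):=h_{p,c}$. Let $b_c(q)$ be the member of $\cH_c$ that equals $1$ at $x_q$, or a new symbol $\bot$ if there is none. Then $h_{p,c}(x_q)=\One[a_c(p)=b_c(q)]$.

Independently for each $c$, draw a set $I_c\subseteq[N]$ as follows. With probability $1/5$, let $I_c:=\{p:a_c(p)=b_c(p)\}$. Otherwise, color each value taken by $a_c$ or $b_c$ red or blue, independently and uniformly, and let $I_c$ consist of those $p$ for which $a_c(p)$ is red and $b_c(p)$ is blue. Every index belongs to $I_c$ with probability exactly $1/5$.

For $p,q\in I_c$ we have $h_{p,c}(x_q)=h_{q,c}(x_p)$: in the first case both sides equal $\One[a_c(p)=a_c(q)]$, and in the second case both are zero. Hence any $p,q\in\bigcap_cI_c$ satisfy $\One[p\ge q]=\One[q\ge p]$, so this intersection has at most one element. Its expected size is $5^{-k}N$, and therefore $N\le5^k$.
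\end{proof}

\begin{observation}\label{obs:one}
There are $k$ classes of threshold dimension one whose $k$-wise OR has threshold dimension at least $2^k-1$.
\end{observation}
\begin{proof}
For $x,y\in\{0,1\}^k$, let $h_{x,c}(y):=\One[x_{1:c-1}=y_{1:c-1},\ x_c=1,\ y_c=0]$. For fixed $c$, any two of these hypotheses are equal or have disjoint supports. Their OR over $c\in[k]$ equals $\One[x>y]$ in the lexicographic order.
\end{proof}

It follows that if each $\cH_c$ is itself contained in an aggregate of $r$ classes of threshold dimension one, then the worst case over all rules and all such classes is $2^{\Theta(rk)}$.

\section{Future work}
The main question of \cite{GGKM}, whether $2^{O(dk)}$ holds for all rules and all classes, is still open. We do not know the answer even for $3$-algebraic classes, that is, for point--line incidences, with an arbitrary rule and large $k$.

For fixed $k$ and large $d$, the exponent of the parity rule lies between $k$ and $k(k+1)/2$, and it is undetermined already for $k=2$. It is natural to ask whether the exponent of every rule equals $m(G)$. Finally, for two classes of distinct characteristics, a wide gap remains between Proposition~\ref{prop:mixed} and the general upper bound $2^{O(d)}$.

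\begin{thebibliography}{GGKM21}

\bibitem[ABMS20]{ABMS}
N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer.
Closure properties for private classification and online prediction.
In {\it COLT}, 2020. arXiv:2003.04509.

\bibitem[Alo98]{Alon}
N.~Alon.
The Shannon capacity of a union.
{\it Combinatorica}, 18:301--310, 1998.

\bibitem[Bei91]{Beigel}
R.~Beigel.
Bounded queries to SAT and the Boolean hierarchy.
{\it Theoretical Computer Science}, 84:199--223, 1991.

\bibitem[dW03]{deWolf}
R.~de~Wolf.
Nondeterministic quantum query and communication complexities.
{\it SIAM Journal on Computing}, 32:681--699, 2003.

\bibitem[Fra82]{Frankl}
P.~Frankl.
An extremal problem for two families of sets.
{\it European Journal of Combinatorics}, 3:125--127, 1982.

\bibitem[FW81]{FW}
P.~Frankl and R.~M. Wilson.
Intersection theorems with geometric consequences.
{\it Combinatorica}, 1:357--368, 1981.

\bibitem[GGKM21]{GGKM}
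B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi.
Near-tight closure bounds for Littlestone and threshold dimensions.
In {\it ALT}, 2021.

\bibitem[GHIS25]{GHIS}
M.~G\"o\"os, N.~Harms, V.~Imbach, and D.~Sokolov.
Sign-rank of $k$-Hamming distance is constant.
In {\it FOCS}, 2025.

\bibitem[Gro00]{Grolmusz}
V.~Grolmusz.
Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs.
{\it Combinatorica}, 20:71--86, 2000.

\bibitem[Lov77]{Lovasz}
L.~Lov\'asz.
Flats in matroids and geometric graphs.
In {\it Combinatorial Surveys}, pages 45--86. Academic Press, 1977.

\bibitem[Mar58]{Markov}
A.~A. Markov.
On the inversion complexity of a system of functions.
{\it Journal of the ACM}, 5:331--334, 1958.

\bibitem[Pre26]{Ramsey}
The logarithm of the multicolour Ramsey number $R_r(k)$ has order of magnitude $rk\log r$.
Preprint, arXiv:2612.46683.

\end{thebibliography}
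\end{document}
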